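# On finite and infinite horizon turnpike properties for convex discounted problems: equivalence and a small divisor obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether convexity makes the finite and infinite horizon turnpike properties of a discounted optimal control problem equivalent. We consider finite dimensional discrete time problems with compact constraints and continuous value functions. For every discount factor, and without strict convexity, the answer is yes if the state is scalar or the infinite horizon value function is differentiable at the equilibrium. In general the answer is no. We construct planar convex problems, indexed by a rotation number $\alpha$, which have the infinite horizon turnpike property for every irrational $\alpha$. They have the finite horizon property if and only if $\inf_{q\ge1}\gamma^{-q}\operatorname{dist}(q\alpha,\mathbb Z)>0$, where $\gamma\in(0,1)$ is explicit. For suitable $\alpha$, the time spent away from the equilibrium exceeds any prescribed sublinear function along a sequence of horizons.

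**Keywords:** turnpike property, discounted optimal control, convexity, von Neumann facet, small divisors

## 1 Introduction

An optimal control problem has the turnpike property if its optimal trajectories spend all but a bounded amount of time near one equilibrium. The notion comes from the theory of economic growth [4, 12] and is now also a standard tool in control [5]. For discounted problems, many of the available criteria concern the infinite horizon, see, e.g., [6, 8, 9, 11]. Computations and actual plans use finite horizons, so one would like to carry the property from the first setting to the second.

Without discounting, such transfer theorems were proved by Zaslavski [16] and by Grüne, Kellett and Weller [7]. The latter paper also defines finite and infinite horizon turnpike properties for discounted problems. Its Theorem 4.4 states that they are equivalent under an assumption which holds for all bounded stage costs.¹ This equivalence is invoked in [8] as the reason for treating infinite horizons only. However, the passage from infinite to finite horizons in [7] controls a trajectory on $\{0,\dots,M\}$ only for horizons $N\ge N'(M)$. The remaining horizons are absorbed into a constant which then depends on $M$, and the definition does not allow this. Thus the argument does not bound the total time a finite horizon optimal trajectory spends away from the equilibrium.

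In this paper we ask whether convexity, the standing hypothesis of classical turnpike theory, provides such a bound. For finite dimensional convex problems with compact constraints and continuous value functions, we obtain the following answer.

* The two properties are equivalent if the state is scalar, or the infinite horizon value function is differentiable at the equilibrium, or the cost is strictly convex in the state. In particular, they are equivalent at every interior optimal equilibrium at which the cost is differentiable. No dissipativity or controllability assumption is needed, and the discount factor is arbitrary.
* In dimension two the equivalence can fail, for every discount factor, even with exponentially stable linear dynamics and a cost which is positive definite in the state. Hence [7, Theorem 4.4] does not hold as stated, even for convex problems. In our family of examples the finite horizon property is decided by the arithmetic of a rotation number, and we determine the exact condition.
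* The infinite horizon property implies that the time spent away from the equilibrium is $o(N)$. No better general bound holds, even for planar convex problems.

Several ingredients have classical roots. The analysis of optimal motions along a flat piece of the cost goes back to McKenzie's work on the von Neumann facet [11, 12], where conditions on the facet are used to prove convergence. We argue in the opposite direction and derive the structure of the facet from convergence. The differentiability argument is that of Benveniste and Scheinkman [2]. The scalar case uses a set valued version of the fact that a globally attracting fixed point of an interval map is stable [15]. Designing a problem around a prescribed value function is an idea of Boldrin and Montrucchio [3], see also [13]. Thresholds given by exponential rates of rational approximation are familiar from quasiperiodic Schrödinger operators [1], but we are not aware of an earlier one in turnpike theory.

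Section 2 fixes the setting and reduces both turnpike properties to statements about exactly optimal trajectories. Section 3 proves the equivalence theorem, and Section 4 proves the arithmetic criterion. Section 5 quantifies the possible failure, and Section 6 contains concluding remarks.

¹ Statements and numbering from [7] refer to the preprint of October 27, 2016.

## 2 Setting and preliminaries

For $\beta\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$ we consider the problem

$$\text{minimize}\quad J_N(x_0,u):=\sum_{k=0}^{N-1}\beta^k\ell(x(k),u(k)) \tag{2.1}$$

subject to $x(0)=x_0$, $x(k+1)=f(x(k),u(k))$ and $(x(k),u(k))\in\mathbb Y\subset\mathbb R^n\times\mathbb R^{n_u}$ for $0\le k<N$. The projection of $\mathbb Y$ to $\mathbb R^n$ is denoted by $\mathbb X$, and the optimal value by $V_N(x_0)$, with $V_0:=0$. A trajectory attaining this value is called *$N$-optimal*. We write $|\cdot|$ for the Euclidean norm.

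**Assumption 2.1:**

(i) The set $\mathbb Y$ is nonempty, compact and convex, $f$ is affine with $f(\mathbb Y)\subseteq\mathbb X$, and $\ell$ is continuous and convex on $\mathbb Y$.

(ii) The functions $V_N$, $N\in\mathbb N$, are continuous on $\mathbb X$.

This assumption is in force throughout. By (i), optimal trajectories exist, those with a given initial state form a convex set, and each $V_N$ is convex and lower semicontinuous. Part (ii) is automatic if $\mathbb X$ is a polytope [14, Theorem 10.2] or if $\mathbb Y=\mathbb X\times\mathbb U$.

The following are Definitions 4.1 and 4.2 of [7], specialized to a compact state space.

**Definition 2.2:** (finite horizon) Problem (2.1) has the *finite horizon turnpike property* at $x^e$ if for every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. For every $M\in\mathbb N$ there is $\delta>0$ such that, for all finite $N\ge M$, every admissible trajectory with $J_N(x_0,u)\le V_N(x_0)+\delta$ satisfies

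$$\#\{k\in\{0,\dots,M\} : |x(k)-x^e|\ge\varepsilon\}\le C_\varepsilon. \tag{2.2}$$

**Definition 2.3:** (infinite horizon) Problem (2.1) has the *infinite horizon turnpike property* at $x^e$ if the same statement holds with $N=\infty$ in place of all finite $N\ge M$.

Put $L:=\max_{\mathbb Y}|\ell|/(1-\beta)$. Every finite admissible trajectory can be extended, so $|V_N|\le L$ and $|V_N-V_\infty|\le L\beta^N$. In particular, $V_\infty$ is continuous. By dynamic programming, the continuous function

$$r(x,u):=\ell(x,u)+\beta V_\infty(f(x,u))-V_\infty(x)$$

is nonnegative on $\mathbb Y$, and

$$\sum_{k=0}^{j-1}\beta^k r(x(k),u(k))=J_j(x_0,u)+\beta^jV_\infty(x(j))-V_\infty(x_0). \tag{2.3}$$

Hence a trajectory is $\infty$-optimal if and only if $r$ vanishes along it. Moreover, for finite $N$,

$$J_N(x_0,u)\le V_N(x_0)+\delta\quad\Longrightarrow\quad\sum_{k=0}^{N-1}\beta^kr(x(k),u(k))\le\delta+2L\beta^N. \tag{2.4}$$

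For $N\in\mathbb N\cup\{\infty\}$, let $E_N(\varepsilon)$ be the supremum, over all $N$-optimal trajectories, of the number of times $k$ with $|x(k)-x^e|\ge\varepsilon$.

**Lemma 2.4:** The infinite horizon turnpike property holds if and only if $E_\infty(\varepsilon)<\infty$ for all $\varepsilon>0$. The finite horizon turnpike property holds if and only if $\sup_{N\in\mathbb N\cup\{\infty\}}E_N(\varepsilon)<\infty$ for all $\varepsilon>0$.

**Proof.** Definition 2.3 gives $E_\infty(\varepsilon)\le C_\varepsilon$. Definition 2.2 with $M=N$ gives $E_N(\varepsilon)\le C_\varepsilon$ for finite $N$. It also gives $E_\infty(\varepsilon)\le C_\varepsilon$, because an $\infty$-optimal trajectory satisfies $J_N\le V_N+2L\beta^N$ for all $N$.

Conversely, let $C_\varepsilon$ be the respective finite bound, and suppose that no $\delta$ works for some $M$. Then there are trajectories violating (2.2), with horizons $N_i\ge M$ and tolerances $\delta_i\to0$. After passing to a subsequence, they converge pointwise, and $N_i$ is constant or tends to infinity. The limit still violates (2.2). If $N_i\equiv N\in\mathbb N\cup\{\infty\}$, the limit is $N$-optimal by continuity of $V_N$. Otherwise it is $\infty$-optimal by (2.4). Both cases contradict the choice of $C_\varepsilon$. $\square$

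In particular, the finite horizon property implies the infinite horizon one, as shown in [7]. Our subject is the converse.

## 3 The scalar and the differentiable case

We call $x^e$ *attractive* if every $\infty$-optimal trajectory converges to $x^e$. Either turnpike property implies this. If $x^e$ is attractive, an accumulation point $u^e$ of an $\infty$-optimal control sequence satisfies $f(x^e,u^e)=x^e$ and $r(x^e,u^e)=0$. A pair in $\mathbb Y$ with these two properties is called an *optimal equilibrium*.

The relevant object turns out to be the set

$$Z:=\{x\in\mathbb X : V_\infty\text{ is affine on the segment }[x^e,x]\}.$$

**Assumption 3.1:** Either $n=1$, or $V_\infty$ is affine on the convex hull of $Z$.

The second alternative allows the graph of $V_\infty$ to contain segments issuing from the equilibrium, provided they all belong to one flat piece. It excludes the tip of a cone. Corollary 3.5 gives conditions that are easier to check.

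A *complete optimal trajectory* is a sequence $(x(k),u(k))_{k\in\mathbb Z}$ in $\mathbb Y$ which obeys the dynamics and along which $r=0$. These sequences form a shift invariant set which is compact under pointwise convergence. This set need not be convex. The next lemma shows that its convex invariant subsets are trivial.

**Lemma 3.2:** Let $x^e$ be attractive, and let $\mathcal H$ be a nonempty convex set of complete optimal trajectories which is invariant under all time shifts. Then $x(k)\equiv x^e$ for every member of $\mathcal H$.

**Proof.** We may assume $x^e=0$. Let $\Gamma\subset\mathbb R^{2n}$ be the convex set of pairs $(x(0),x(1))$ arising from members of $\mathcal H$. By shift invariance, its projections to the two factors are the same set $P$. Any sequence whose consecutive pairs lie in $\Gamma$ is, with suitable controls, $\infty$-optimal. It therefore tends to $0$.

We first show that $(0,0)$ lies in the relative interior $\operatorname{ri}\Gamma$. Let $\mathcal D:=\{y-x:(x,y)\in\Gamma\}$ and suppose $0\notin\operatorname{ri}\mathcal D$. By proper separation [14, Theorem 11.3], there is a linear functional $\xi$ which is nonnegative and not identically zero on $\mathcal D$. Along any member of $\mathcal H$, the sequence $\xi(x(k))$ is nondecreasing. It tends to $0$ as $k\to\infty$ and to some $c$ as $k\to-\infty$. A pointwise limit of shifts towards $-\infty$ is a complete optimal trajectory on which $\xi\equiv c$, so attractivity gives $c=0$. Thus $\xi(x(k))\equiv0$ for all members, and $\xi$ vanishes on $\mathcal D$, a contradiction.

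Hence $0\in\operatorname{ri}\mathcal D$. Linear maps commute with taking relative interiors [14, Theorem 6.6], so $(z,z)\in\operatorname{ri}\Gamma$ for some $z$. The constant sequence $z$ must tend to $0$, so $z=0$. Consequently, the affine hull $S$ of $\Gamma$ is a linear subspace, and there is $\eta>0$ such that all $(x,y)\in S$ with $|x|,|y|\le2\eta$ belong to $\Gamma$.

Next, suppose $(0,w)\in S$ for some $w\ne0$, scaled so that $|w|=\eta$. Starting from any point of $P$, follow a member of $\mathcal H$ until two consecutive states $x,y$ have norm at most $\eta/2$. Then $(x,y+w)\in\Gamma$, so we may move to $y+w\in P$ instead of $y$, and $|y+w|\ge\eta/2$. Repeating this produces an $\infty$-optimal trajectory which does not tend to $0$, which is impossible.

Therefore $S$ is the graph of a linear map $G$ from $\operatorname{span}P$ to itself. Since $G^jx\to0$ for all $x\in P$, we have $\|G^j\|\to0$. Every member of $\mathcal H$ is bounded and satisfies $x(k)=G^jx(k-j)$ for all $j$. Hence $x(k)=0$. $\square$

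**Lemma 3.3:** If $n=1$ and $x^e$ is attractive, then $x(k)\equiv x^e$ for every complete optimal trajectory.

**Proof.** Again let $x^e=0$. The complete optimal trajectories whose state vanishes at all sufficiently negative times form a shift invariant set. It is convex, because the optimal trajectories with a common initial state form a convex set. Every $\infty$-optimal trajectory starting at $0$ extends backwards, by an optimal equilibrium, to a member of this set. By Lemma 3.2, it therefore stays at $0$.

For $j\ge1$, let $G_j(x)$ be the set of states reached at time $j$ by $\infty$-optimal trajectories from $x$. This is a nonempty compact interval, and $G_j$ has compact graph. If $x\in G_j(x)$, then there is a periodic optimal trajectory through $x$, so $x=0$.

Suppose the interval $I:=\mathbb X\cap(0,\infty)$ is nonempty. The sets $\{x\in I:\max G_j(x)\ge x\}$ and $\{x\in I:\min G_j(x)\le x\}$ are relatively closed and disjoint, and they cover $I$. The second contains $\max\mathbb X$, so the first is empty. Thus $G_j(x)\subset(-\infty,x)$ for $x>0$. In the same way, $G_j(x)\subset(x,\infty)$ for $x<0$.

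Now suppose a complete optimal trajectory has $x(0)\neq0$. By the first paragraph, $x(k)\ne0$ for all $k\le0$. If $k<k'\le0$ and $x(k)$, $x(k')$ have the same sign, then $|x(k)|>|x(k')|$. Hence $\inf_{k\le0}|x(k)|>0$. A limit of shifts towards $-\infty$ is then a complete optimal trajectory bounded away from $0$, contradicting attractivity. $\square$

We can now prove the main result of this section.

**Theorem 3.4:** Let Assumptions 2.1 and 3.1 hold.

(a) Suppose $x^e$ is attractive. Then for every $\varepsilon>0$ there is $T\in\mathbb N$ with the following property. If $N\in\mathbb N$, $x(\cdot)$ is $N$-optimal, $x^*(\cdot)$ is $\infty$-optimal with the same initial state, and $T\le k\le N-T$, then

$$\max_{|j-k|\le T}|x^*(j)-x^e|<1/T\quad\Longrightarrow\quad|x(k)-x^e|<\varepsilon.$$

(b) The finite horizon turnpike property at $x^e$ holds if and only if the infinite horizon turnpike property at $x^e$ holds.

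**Proof.** (a) Suppose the claim fails for some $\varepsilon$ and every $T$, with data $N_T,k_T,x_T,x_T^*$. By (2.4), the value of $r$ at step $j$ of an $N$-optimal trajectory is at most $2L\beta^{N-j}$. Hence a subsequence of the shifted trajectories $x_T(k_T+\cdot)$ converges, together with the controls, to a complete optimal trajectory. Its state sequence $h$ satisfies $|h(0)-x^e|\ge\varepsilon$. For $n=1$ this contradicts Lemma 3.3.

In the other case, we first show that $h$ takes values in $Z$. For $x$ and $x^*$ as in the statement, their average is admissible. By convexity of $\ell$, for $j\le N$,

$$V_\infty(x_0)\le\tfrac12J_j(x_0,u)+\tfrac12J_j(x_0,u^*)+\beta^jV_\infty\Big(\frac{x(j)+x^*(j)}2\Big).$$

Inserting (2.3) and (2.4) gives

$$0\le\frac{V_\infty(x(j))+V_\infty(x^*(j))}2-V_\infty\Big(\frac{x(j)+x^*(j)}2\Big)\le L\beta^{N-j}. \tag{3.1}$$

Apply (3.1) at time $k_T+j$ with fixed $j\in\mathbb Z$ and let $T\to\infty$. Since $x_T^*(k_T+j)\to x^e$, the convex function $V_\infty$ agrees with its chord at the midpoint of $[x^e,h(j)]$. It is therefore affine on this segment, i.e., $h(j)\in Z$.

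Since $V_\infty$ is affine on the convex hull of $Z$, this hull equals $Z$. Thus $r$ is convex on the convex set $\{(x,u)\in\mathbb Y:x\in Z,\ f(x,u)\in Z\}$. As $r\ge0$, the complete optimal trajectories with all states in $Z$ form a convex shift invariant set. Lemma 3.2 gives $h\equiv x^e$, a contradiction.

(b) Under the infinite horizon property, (a) yields $E_N(\varepsilon)\le2T+(2T+1)E_\infty(1/T)$ for all finite $N$. Both implications now follow from Lemma 2.4. $\square$

Part (a) needs no uniformity in the convergence of infinite horizon trajectories. It shows that for each initial state and each $\varepsilon$, all $N$-optimal trajectories are $\varepsilon$-close to $x^e$ outside an initial and a final interval whose lengths do not depend on $N$.

**Corollary 3.5:** Under Assumption 2.1, the conclusions of Theorem 3.4 hold in each of the following cases.

(i) $V_\infty$ is differentiable at $x^e$ relative to $\mathbb X$.

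(ii) $\ell$ is strictly convex in the state, i.e., the midpoint inequality is strict for any two pairs in $\mathbb Y$ with different states.

(iii) There is an optimal equilibrium $(x^e,u^e)\in\operatorname{int}\mathbb Y$ at which $\ell$ is differentiable.

**Proof.** In case (i), the first order Taylor polynomial of $V_\infty$ at $x^e$ is an affine minorant of $V_\infty$ on $\mathbb X$, and $Z$ is the convex set on which the two agree. In case (ii), $V_\infty$ is strictly convex and $Z=\{x^e\}$.

In case (iii) we may assume that $x^e$ is attractive, since otherwise neither turnpike property holds. Translate so that $(x^e,u^e)=0$ and $f(x,u)=Ax+Bu$. All states near $0$ can be steered to $0$ asymptotically, so $(A,B)$ is stabilizable. Choose a stabilizing linear feedback. For small $x$, its state-control sequence is admissible, linear in $x$, and bounded by a multiple of $|x|$. Its cost is therefore

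$$W(x)=\frac{\ell(0,0)}{1-\beta}+\langle p,x\rangle+o(|x|)=V_\infty(0)+\langle p,x\rangle+o(|x|)$$

for some $p$. As in [2], the inequalities $2V_\infty(0)-W(-x)\le V_\infty(x)\le W(x)$ show that (i) holds. $\square$

## 4 The planar nonsmooth case

We now examine the simplest situation excluded by Assumption 3.1, in which $n=2$ and $V_\infty$ is the Euclidean norm. Identify $\mathbb R^2$ with $\mathbb C$, and fix

$$\beta\in(0,1),\qquad0<\mu<1<\lambda<1/\beta,\qquad\alpha\in\mathbb R,\qquad\omega:=\exp(2\pi i\alpha).$$

The control $u=(v,w)$ ranges over the compact convex set

$$\mathbb U:=\Big\{\Big(\sum_{j\ge1}a_j\omega^{-j},\ \sum_{j\ge1}a_j\Big):0\le a_j\le\lambda^{-j}\Big\}\subset\mathbb C\times\mathbb R.$$

The dynamics and the stage cost are

$$f(x,u):=\omega\big(\mu x+(\lambda-\mu)v\big),\qquad\ell(x,u):=(1-\beta\mu)|x-v|+(1-\beta\lambda)w. \tag{4.1}$$

Let $\mathbb Y:=\mathbb X\times\mathbb U$, where $\mathbb X$ is the closed disc around $0$ of radius

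$$R:=\frac{\lambda-\mu}{(\lambda-1)(1-\mu)}>1.$$

Since $|v|\le w\le1/(\lambda-1)$, every trajectory satisfies

$$|x(k+1)|\le\mu|x(k)|+(\lambda-\mu)w(k), \tag{4.2}$$

and $f(\mathbb Y)\subseteq\mathbb X$. Thus Assumption 2.1 holds. Also $\ell(x,u)\ge(1-\beta\lambda)|x|$, so the problem is discounted strictly dissipative in the sense of [8, 9], with zero storage function.

Define

$$\theta:=\frac{\ln(1/\mu)}{\ln(\lambda/\mu)}\in(0,1),\qquad\gamma:=(\beta\lambda)^{\theta/2}.$$

We will use repeatedly that

$$(\mu/\lambda)^\theta=\mu\qquad\text{and}\qquad\sqrt\beta<\gamma<1. \tag{4.3}$$

**Theorem 4.1:** Let $\alpha$ be irrational. Then problem (4.1) has the infinite horizon turnpike property at $0$. It has the finite horizon turnpike property at $0$ if and only if

$$\inf_{q\ge1}\gamma^{-q}|\omega^q-1|>0. \tag{4.4}$$

If (4.4) fails, then for every $j$ there is a finite horizon $N$ such that every $N$-optimal trajectory from $x_0=1$ satisfies $|x(k)|\ge(1-\beta\lambda)/4$ at more than $j$ times.

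The quantity $|\omega^q-1|$ lies between $4$ and $2\pi$ times $\operatorname{dist}(q\alpha,\mathbb Z)$. Hence (4.4) holds for every irrational number which is not a Liouville number, while it fails on a dense $G_\delta$ set of irrationals.

The mechanism is as follows. Without control, the state rotates and shrinks by the factor $\mu$. If the rotation will bring it exactly onto the positive real axis at some future time, the control can make it grow by the factor $\lambda$ and peak at that time, at no extra infinite horizon cost. For irrational $\alpha$ this happens at most once. On a finite horizon, each peak brings a small gain, because it moves some cost beyond the horizon, so approximate alignments may also be worth using. Between two peaks $q$ steps apart, the state must grow for about $\theta q$ steps. The misalignment then costs about $(\beta\lambda)^{-\theta q}|\omega^q-1|^2$, valued at the time of the second peak. This explains the constant $\gamma$.

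For the proof we use rotating coordinates $z(k):=\omega^{-k}x(k)$. For each control value choose coefficients $a_j$ as in the definition of $\mathbb U$, and denote the coefficient $a_{m-k}$ used at time $k$ by $a(k,m)$. Then $0\le a(k,m)\le\lambda^{k-m}$ and $w(k)=\sum_{m>k}a(k,m)$. With $y(k):=\omega^{-k}(x(k)-v(k))$ we have

$$z(k)=y(k)+\sum_{m>k}a(k,m)\omega^{-m},\qquad z(k+1)=\mu y(k)+\lambda\sum_{m>k}a(k,m)\omega^{-m}. \tag{4.5}$$

Choose a unit vector $d$ with $x_0=|x_0|d$. Using the real inner product on $\mathbb C$, put

$$g(z):=|z|-\langle d,z\rangle,\qquad z^\perp:=\langle id,z\rangle.$$

The function $g$ is nonnegative and sublinear, and

$$g(z)=\tfrac12|z-d|^2\ \text{ if }|z|=1,\qquad(z^\perp)^2=g(z)\big(|z|+\langle d,z\rangle\big)\ \text{ for all }z. \tag{4.6}$$

Finally, define

$$\rho(k):=(1-\beta\mu)g(y(k))+(1-\beta\lambda)\sum_{m>k}a(k,m)g(\omega^{-m})\ge0.$$

By (4.5), the stage cost at time $k$ equals $\rho(k)+\langle d,z(k)-\beta z(k+1)\rangle$. Summation gives

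$$J_K(x_0,u)=|x_0|-\beta^K\langle d,z(K)\rangle+\sum_{k=0}^{K-1}\beta^k\rho(k). \tag{4.7}$$

The control $u\equiv0$ has $\rho\equiv0$ and $J_N\le|x_0|$. Therefore $V_\infty(x_0)=|x_0|$, and every $N$-optimal trajectory with finite $N$ satisfies

$$\rho(k)\le R\beta^{N-k},\qquad0\le k<N. \tag{4.8}$$

**Lemma 4.2:** If $\alpha$ is irrational, every $\infty$-optimal trajectory satisfies $\sum_{k\ge0}|x(k)|\le R+R/(1-\mu)$.

**Proof.** By (4.7), optimality means $\rho\equiv0$. Hence $a(k,m)=0$ unless $\omega^{-m}=d$, and this equation holds for at most one $m$. It follows that $\sum_kw(k)\le1/(\lambda-1)$. Summing (4.2) gives the claim. $\square$

**Lemma 4.3:** If (4.4) holds, then $\sup_{N\in\mathbb N}E_N(\varepsilon)<\infty$ for every $\varepsilon>0$.

**Proof.** Let $c>0$ be the infimum in (4.4), and choose $T\in\mathbb N$ with $R\mu^T+R\lambda^{-T}\le\varepsilon/2$. In this proof, $C$ denotes constants depending only on $\beta,\lambda,\mu,c,\varepsilon,T$. Consider an $N$-optimal trajectory. By (4.6) and (4.8),

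$$\sum_{m>k}a(k,m)|d-\omega^{-m}|^2\le C\beta^{N-k}. \tag{4.9}$$

Moreover, (4.5) gives

$$|x(k+1)|\le\lambda\big(|y(k)|+w(k)\big)\le\lambda\langle d,z(k)\rangle+\frac{\lambda\rho(k)}{1-\beta\lambda}\le\lambda|x(k)|+C\beta^{N-k}.$$

Since $\beta\lambda<1$, iteration yields

$$|x(K)|\le\lambda^t|x(K-t)|+C\beta^{N-K},\qquad0\le t\le K\le N. \tag{4.10}$$

*A peak determines the direction $d$.* Suppose $T\le K'\le N$ and $|x(K')|\ge\varepsilon$. Iterating (4.2) over $T$ steps, and using $\sum_{m>k+T}a(k,m)\le\lambda^{-T}/(\lambda-1)$, we find

$$\varepsilon\le R\mu^T+R\lambda^{-T}+\lambda\sum_{k=K'-T}^{K'-1}\ \sum_{m=k+1}^{k+T}a(k,m).$$

So one of these coefficients, say $a(k,m')$, is at least $\varepsilon/(2\lambda T^2)$. Together with (4.9), this gives

$$|m'-K'|<T,\qquad|d-\omega^{-m'}|\le C\beta^{(N-K')/2}.$$

*The subsequent times are badly aligned.* Let $K=K'+D\le N$. For $K'+T\le m\le K+T$ we have $1\le m-m'\le D+2T$, and so

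$$|d-\omega^{-m}|\ge c\gamma^{D+2T}-C\beta^{D/2}.$$

By (4.3), the right hand side is at least $\frac c2\gamma^{D+2T}$ once $D$ exceeds a constant. For such $D$ we bound the coefficients with $m\le K+T$ by (4.9) and the others by $\lambda^{k-m}$. This gives

$$w(k)\le C\beta^{N-k}\gamma^{-2D}+\frac{\lambda^{k-K-T}}{\lambda-1},\qquad K'+T\le k<K. \tag{4.11}$$

*There is no distant second peak, except near the horizon.* Fix $t_0\in\mathbb N$ with $R\mu^{-T}(\mu/\lambda)^{t_0}<\varepsilon/4$, and put $t:=\lfloor\theta D\rfloor-t_0$. There is a constant $D_0$ such that $D\ge D_0$ implies both (4.11) and $0\le t\le D-T$. Iterating (4.2) from $K'+T$ to $K-t$ then gives

$$|x(K-t)|\le R\mu^{D-T-t}+C\beta^{N-K+t}\gamma^{-2D}+R\lambda^{-t-T}.$$

By the definitions of $\theta$ and $\gamma$,

$$\mu^D(\lambda/\mu)^t\le(\mu/\lambda)^{t_0},\qquad(\beta\lambda)^t\gamma^{-2D}\le(\beta\lambda)^{-t_0-1}.$$

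Inserting these estimates into (4.10), we obtain

$$|x(K)|<\frac\varepsilon4+C\beta^{N-K}\big(1+(\beta\lambda)^{-t_0-1}\big)+\frac\varepsilon2.$$

The middle term is at most $\varepsilon/4$ if $N-K\ge T_1$, for a suitable constant $T_1$. Thus any two times in $[T,N-T_1]$ with $|x(k)|\ge\varepsilon$ differ by less than $D_0$. Hence $E_N(\varepsilon)\le T+T_1+D_0$. $\square$

For the converse we must show that a good alignment forces a peak in every optimal trajectory. Put $c_0:=(1-\beta\lambda)/4$.

**Lemma 4.4:** There are $c_1,C_1>0$ and $K_0\in\mathbb N$, depending only on $\beta,\lambda,\mu$, such that the following holds for all $\alpha\in\mathbb R$. Let $K_0\le K\le N<\infty$ and $x_0\in\mathbb X$ with $|x_0|\ge c_0$, and suppose

$$\Delta:=\Big|\omega^K\frac{x_0}{|x_0|}-1\Big|\le c_1\gamma^K(\beta\mu)^{(N-K)/2}. \tag{4.12}$$

Then every $N$-optimal trajectory from $x_0$ satisfies

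$$|x(K)|\ge c_0\qquad\text{and}\qquad\Big|\frac{x(K)}{|x(K)|}-1\Big|\le C_1\beta^{(N-K)/2}. \tag{4.13}$$

**Proof.** Here $C$ denotes constants depending only on $\beta,\lambda,\mu$. We will choose $c_1\le1/2$, so that $\Delta=|d-\omega^{-K}|\le1/2$.

*A comparison trajectory.* Choose $t_0\in\mathbb N$ with $(\mu/\lambda)^{t_0}\le c_0/2$. Put $t:=\lceil\theta K\rceil+t_0$ and $s:=K-t$, and choose $K_0$ such that $s\ge0$ for all $K\ge K_0$. By (4.3),

$$\lambda^{-t}\le(\mu/\lambda)^{t_0}\mu^s\le\tfrac12\mu^s|x_0|. \tag{4.14}$$

Define a trajectory from $x_0$ by $\hat a(k,K):=\lambda^{k-K}$ for $s\le k<K$, with all other coefficients zero. Then $\hat\rho(k)=0$ for $k<s$. For $s\le k<K$,

$$\hat y(k)=\mu^{k-s}\hat y(s),\qquad\hat y(s)=\mu^sx_0-\lambda^{-t}\omega^{-K}.$$

By (4.14) we have $\langle d,\hat y(s)\rangle\ge\lambda^{-t}$, while $|\hat y(s)^\perp|\le\lambda^{-t}\Delta$. So (4.6) gives $g(\hat y(s))\le\lambda^{-t}\Delta^2/2$. Also $g(\omega^{-K})=\Delta^2/2$. Summing two geometric series, we obtain

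$$\sum_{k=0}^{K-1}\beta^k\hat\rho(k)\le\beta^s\lambda^{-t}\Delta^2=\beta^K(\beta\lambda)^{-t}\Delta^2\le C\beta^K\gamma^{-2K}\Delta^2. \tag{4.15}$$

The endpoint is $\hat z:=\hat z(K)=\mu^Kx_0+(1-(\mu/\lambda)^t)\omega^{-K}$. Since $(\mu/\lambda)^t\le1/8$ and $\Delta\le1/2$, it satisfies

$$\langle d,\hat z\rangle\ge3/4,\qquad|\hat z^\perp|\le\Delta. \tag{4.16}$$

*The remaining horizon.* For $z\in\mathbb C$, let $W(z)$ be the minimum of $J_{N-K}(\omega^Kz,u)$ over all $\mathbb U$-valued controls, without state constraints. Then $W$ is convex, and $W(z)=V_{N-K}(\omega^Kz)$ on $\mathbb X$. Applying the same control to two initial states shows that $W$ is Lipschitz with constant

$$(1-\beta\mu)\sum_{k=0}^{N-K-1}(\beta\mu)^k=1-(\beta\mu)^{N-K}.$$

Let $p$ be a subgradient of $W$ at $\hat z$, and write $d-p=\sigma d+\tau id$ with real $\sigma,\tau$. From $|p|\le1-(\beta\mu)^{N-K}$ we get

$$\sigma\ge(\beta\mu)^{N-K},\qquad\tau^2\le2\sigma. \tag{4.17}$$

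*The comparison.* Consider an $N$-optimal trajectory and write $z:=z(K)$. Optimality gives

$$J_K(x_0,u)+\beta^KW(z)\le J_K(x_0,\hat u)+\beta^KW(\hat z).$$

Using (4.7), (4.15) and $W(z)-W(\hat z)\ge\langle p,z-\hat z\rangle$, we deduce

$$\beta^{-1}\rho(K-1)+\langle d-p,\hat z-z\rangle\le C\gamma^{-2K}\Delta^2. \tag{4.18}$$

Put $\kappa:=(1-\beta\lambda)/(\beta\lambda)$. Sublinearity of $g$ and (4.5) give

$$\kappa g(z)\le\beta^{-1}\rho(K-1). \tag{4.19}$$

By (4.6) and (4.17), $|\tau z^\perp|\le2\sqrt{\sigma|z|g(z)}\le\sigma|z|/\kappa+\kappa g(z)$. Hence

$$\langle d-p,z\rangle\le\frac{\sigma|z|}{1-\beta\lambda}+\kappa g(z).$$

On the other hand, (4.16) and (4.17) yield

$$\langle d-p,\hat z\rangle\ge\tfrac34\sigma-\sqrt{2\sigma}\,\Delta\ge\tfrac12\sigma-2\Delta^2.$$

Inserting these two estimates and (4.19) into (4.18), and then using (4.12) and (4.17), we arrive at

$$\sigma\Big(\frac12-\frac{|z|}{1-\beta\lambda}\Big)\le C\gamma^{-2K}\Delta^2\le Cc_1^2\sigma.$$

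Choose $c_1$ so that $Cc_1^2\le1/4$. Then $|x(K)|=|z|\ge c_0$.

Finally, (4.8) and (4.19) give $g(z)\le C\beta^{N-K}$. Since $|z|\ge c_0$, (4.6) implies $\big|z/|z|-d\big|\le C\beta^{(N-K)/2}$. Therefore

$$\Big|\frac{x(K)}{|x(K)|}-1\Big|=\Big|\frac z{|z|}-\omega^{-K}\Big|\le C\beta^{(N-K)/2}+\Delta\le C_1\beta^{(N-K)/2}.\qquad\square$$

The second estimate in (4.13) allows the lemma to be applied again, starting from the peak it has produced.

**Proof of Theorem 4.1.** The infinite horizon property follows from Lemmas 4.2 and 2.4.

"(4.4) $\Rightarrow$ Definition 2.2": This follows from Lemmas 4.2, 4.3 and 2.4.

"Definition 2.2 $\Rightarrow$ (4.4)": Suppose (4.4) fails. Since $\alpha$ is irrational, $\gamma^{-q}|\omega^q-1|\to0$ along a sequence $q\to\infty$. Put $N_0:=0$. Because $\sqrt\beta<\gamma$, we can recursively choose $q_j\ge K_0$ with

$$C_1\beta^{q_j/2}+|\omega^{q_j}-1|\le c_1\gamma^{q_j}(\beta\mu)^{N_{j-1}/2}, \tag{4.20}$$

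and set $N_j:=N_{j-1}+q_j$.

Let $\mathbb X_j$ be the set of $x\in\mathbb X$ with $|x|\ge c_0$ and $\big|x/|x|-1\big|\le C_1\beta^{N_j/2}$. For $j\ge1$ and $x_0\in\mathbb X_j$, inequality (4.20) implies (4.12) with $K=q_j$ and $N=N_j$. By Lemma 4.4, every $N_j$-optimal trajectory from $\mathbb X_j$ satisfies $x(q_j)\in\mathbb X_{j-1}$. Its remaining part is $N_{j-1}$-optimal.

Since $1\in\mathbb X_j$, induction shows that every $N_j$-optimal trajectory from $1$ has $|x(k)|\ge c_0$ at the $j+1$ times $k=N_j-N_l$, $l=0,\dots,j$. This proves the last assertion of the theorem and, by Lemma 2.4, rules out the finite horizon turnpike property. $\square$

**Remark 4.5:** Neither interiority nor differentiability can be dropped from Corollary 3.5(iii).

To obtain a linear cost, add a control $\zeta$ with $\ell(x,u)\le\zeta\le\max_{\mathbb Y}\ell$ and use $\zeta$ as the stage cost.

To obtain an interior optimal equilibrium instead, replace $\mathbb U$ by a larger closed ball around $0$, impose $f(x,u)\in\mathbb X$, and add $\Lambda\operatorname{dist}(u,\mathbb U)$ to $\ell$. Projecting a control sequence onto $\mathbb U$ changes the original cost by at most a fixed multiple of $\sum_k\beta^k\operatorname{dist}(u(k),\mathbb U)$. For large $\Lambda$, all optimal controls therefore lie in $\mathbb U$.

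Both modifications preserve convexity, the value functions and the optimal state trajectories. By Lemma 2.4, Theorem 4.1 applies to both.

## 5 Time spent away from the turnpike

When the equivalence fails, one can still ask how fast $E_N(\varepsilon)$ may grow. A compactness argument gives a sublinear bound, and problem (4.1) shows that convexity does not improve it.

**Theorem 5.1:**

(a) Under Assumption 2.1, the infinite horizon turnpike property implies $E_N(\varepsilon)/N\to0$ for every $\varepsilon>0$.

(b) Fix $\beta,\lambda,\mu$ as in Section 4, and let $\psi:\mathbb N\to[0,\infty)$ satisfy $\psi(N)/N\to0$. Then there is a dense $G_\delta$ set of irrational $\alpha$ for which problem (4.1) has the following property. For infinitely many $N$, every $N$-optimal trajectory from $x_0=1$ satisfies $|x(k)|\ge c_0$ at more than $\psi(N)$ times.

**Proof.** (a) Fix $\varepsilon$ and $M$. We claim that there is $T$ such that, along any $N$-optimal trajectory, each window $\{k,\dots,k+M-1\}$ with $k+M\le N-T$ contains at most $E_\infty(\varepsilon)$ times with $|x-x^e|\ge\varepsilon$. Otherwise we could shift violating windows to time $0$ and pass to a limit. By (2.4), the limit would be $\infty$-optimal, contradicting the definition of $E_\infty(\varepsilon)$. Hence

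$$E_N(\varepsilon)\le\frac NME_\infty(\varepsilon)+M+T.$$

Since $M$ is arbitrary, the assertion follows.

(b) For each $q\ge K_0$ choose a positive multiple $M_q$ of $q$ with $\psi(M_q)<M_q/q$. Define

$$O_q:=\Big\{\alpha\in\mathbb R:\frac{M_q}q|\omega^q-1|<c_1(\gamma^2\beta\mu)^{M_q/2}\Big\}.$$

This set is open and contains $q^{-1}\mathbb Z$. By Baire's theorem, the irrational numbers lying in infinitely many $O_q$ form a dense $G_\delta$ set.

Let $\alpha\in O_q$, $N=M_q$ and $x_0=1$. Since $|\omega^{jq}-1|\le j|\omega^q-1|$, condition (4.12) holds for each $K=q,2q,\dots,M_q$. By Lemma 4.4, every $N$-optimal trajectory satisfies $|x(K)|\ge c_0$ at all of these $M_q/q>\psi(N)$ times. $\square$

For every irrational $\alpha$, the only $\infty$-optimal trajectory from $x_0=1$ is $x(k)=(\mu\omega)^k$, by the proof of Lemma 4.2. The repeated departures in Theorems 4.1 and 5.1 thus occur at an initial state whose infinite horizon solution is unique and decays exponentially.

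## 6 Conclusions

For convex discounted problems with compact constraints and continuous value functions, the relation between the two turnpike properties depends on the shape of the value function at the equilibrium. If it is differentiable there, or if the state is scalar, the properties are equivalent for every discount factor. In these cases any criterion for the infinite horizon property is also one for the finite horizon property.

At a conical point in dimension two, the finite horizon property can depend on the arithmetic of the data. Without additional hypotheses, the bound $o(N)$ on the time spent away from the equilibrium cannot be improved. Our examples use the Euclidean norm and a control set with infinitely many generators. We do not know whether the equivalence can fail for linear programs, i.e., for polyhedral constraints and piecewise linear convex costs.
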